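\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Sharp Bounds on the Performance Loss of Safeguarding\\ Linear State-Feedback Controllers via Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertified linear controller can be safeguarded by handing control to a known stabilizing gain for $t$ steps whenever a monitored signal reaches a threshold $M$. For a stabilizing primary gain, Lu and Mo bounded the resulting increase in linear-quadratic cost under a common Lyapunov condition. We determine the size of this loss for large $M$ under a weaker assumption, namely that the noise-free switched loop converges to the origin. For any zero-mean i.i.d.\ noise with finite variance and $t\le M^2$, the loss is at most a constant times a tail second moment of the unswitched stationary state. For the optimal gain and under an observability condition, a lower bound matches this up to an exponentially small shift of the threshold. For Gaussian noise we give an asymptotic formula for the loss, including its leading constant, uniformly in $t$. Finally, for every $t$ we exhibit a two-state plant that violates the convergence assumption and on which safeguarding the optimal gain costs $\Theta(M^2)$.
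\end{abstract}

\section{INTRODUCTION}

A feedback gain $K_1$ learned from noisy data may fail to stabilize the plant. If a stabilizing gain $K_0$ is available, one can run $K_1$ while monitoring a signal $Cx$, and apply $K_0$ for $t$ steps each time $\|Cx\|\ge M$. Lu and Mo analyzed this safeguard with $C=I$ in~\cite{LM1} and with $C=K_1-K_0$ in~\cite{LM2}, and showed that it keeps the linear-quadratic (LQ) cost finite for every $K_1$.

The safeguard also reacts to noise, so it changes the cost when $K_1$ is stabilizing. Call this change $L(M,t)$. Under a common Lyapunov condition on $t$, the main theorem of~\cite{LM1} (Theorem~5, Corollary~6) gives the upper bound $O(t^{1/4}e^{-c_{\rm LM}M^2})$ for Gaussian noise. The sequel~\cite{LM2} obtains the same form for its trigger, and $O(t^{1/4}/M)$ for noise with four moments. We know of no better bounds for this strategy, and neither paper has a lower bound.

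We leave the strategy unchanged, so its safety guarantees remain in force. We call $t$ \emph{admissible} if the noise-free switched loop converges to the origin, which is strictly weaker than the Lyapunov condition. Let $Z$ be the stationary state under $u=K_1x$, with covariance $\Sigma$. For stabilizing $K_1$ and large $M$, our results are as follows.
\begin{enumerate}
\item For either trigger, any zero-mean i.i.d.\ noise with \emph{finite variance}, and every admissible $t$,
\[
|L(M,t)|\le c\,(1+t/M^2)\,\E\big[\|Z\|^2\one\{\|CZ\|\ge M-e^{-\theta M^2}\}\big],
\]
with constants $c,\theta>0$. If $K_1$ is optimal, an observability condition holds and $t\le M^2$, the reverse inequality holds with another constant and with threshold $M+e^{-\theta M^2}$. With four moments, $O(t^{1/4}/M)$ improves to $o(M^{-2}+tM^{-4})$.
\item For either trigger and Gaussian noise, uniformly over admissible $t$,
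\[
L(M,t)=\frac{p(M)}{1+t\,p(M)}\big(\alpha_tM^2+t\Delta+o(M^2+t)\big),\qquad p(M)=\PP(\|CZ\|\ge M).
\]
Here $\Delta$ is the cost of $K_0$ minus the cost of $K_1$, and $\alpha_t$ is given by a finite sum along a noise-free trajectory. The exponent of $p(M)$ is $1/(2\|C\Sigma C^\top\|)$, which is always more than $8c_{\rm LM}$.
\item Admissibility cannot simply be dropped. For every $t$ there is a two-state Gaussian plant with $C=I$ and optimal $K_1$ for which $L(M,t)=\Theta(M^2)$.
\end{enumerate}
Unlike~\cite{LM1,LM2}, we do not evaluate the constants in the non-asymptotic bound, or the value of $M$ from which it applies.

\subsection*{Related Works}

\paragraph*{Switching to a fallback controller}
The architecture appears in~\cite{Seto,Wintz}, and a cutoff of this kind is used for adaptive LQR in~\cite{WJ}. Recent work uses a fallback controller to obtain regret guarantees for switched plants~\cite{CEL}. The closest results are~\cite{LM1,LM2} and their output-feedback counterpart~\cite{LM3}. Their proofs apply the Cauchy--Schwarz inequality to a fourth moment, which yields the fourth root of a bound on the fallback probability. From~\cite{LM2} we borrow the device of merging each fallback period into one step. We combine it with the cost-difference identity of policy optimization~\cite{KL,Fazel}, which is linear in the trigger frequency, and with a coupling to the unswitched loop.

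\paragraph*{Rare events in linear systems}
Jung~\cite{Jung} showed that the stationary covariance governs the exit times of a Gaussian autoregression on the logarithmic scale, which suggests the exponent above. The tail of a Gaussian quadratic form is due to Zolotarev~\cite{Zol}, and the absence of clustering among high exceedances of Gaussian sequences is classical~\cite{LLR}. These results do not cover a process whose dynamics change after each exceedance, and the main task here is to control triggers caused by earlier triggers. Our counterexample uses the metastability mechanism of~\cite{FW}.

\subsection*{Outline}
Section~\ref{sec:problem} fixes the model and defines admissibility. Section~\ref{sec:theory} proves the three results. Section~\ref{sec:example} evaluates them on a scalar plant, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|z\|_P^2=z^\top Pz$, and $\one\{\cdot\}$ for an indicator. A matrix is Schur if its spectral radius is below one. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on $A,B,C,Q,R,W,K_0,K_1$, but not on $M$ or $t$, and not otherwise on the noise law. Asymptotic symbols refer to $M\to\infty$.

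\section{PROBLEM FORMULATION AND SWITCHING STRATEGY}\label{sec:problem}

The plant is $x_{k+1}=Ax_k+Bu_k+w_k$, with $x_k\in\mathbb R^n$ and $x_0=0$. The $w_k$ are i.i.d.\ with mean zero and covariance $W\succ0$. For weights $Q,R\succ0$, the cost is
\begin{equation}\label{eq:J}
J=\limsup_{T\to\infty}\frac1T\,\E\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big),
\end{equation}
and $K^*$ denotes the optimal gain. Throughout, $K_0\ne K_1$ and both matrices $A_i=A+BK_i$ are Schur. The law $u=K_ix$ has cost $J^{K_i}=\tr(WP_i)$, where
\begin{equation}\label{eq:Pi}
P_i=Q+K_i^\top RK_i+A_i^\top P_iA_i .
\end{equation}

Let $C=I$ or $C=K_1-K_0$. In both cases $A_1-A_0=GC$ for some matrix $G$. The strategy of~\cite{LM1,LM2} divides time into \emph{epochs}. An epoch that begins in state $x$ consists of
\begin{itemize}
\item one step with the primary gain $K_1$, if $\|Cx\|<M$;
\item $t$ steps with the fallback gain $K_0$, if $\|Cx\|\ge M$ (a \emph{trigger}).
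\end{itemize}
Its cost is $J^{K_1,M,t}$, and the loss is $L(M,t)=J^{K_1,M,t}-J^{K_1}$. The loss may be negative when $K_1\neq K^*$.

Without noise, and with the state measured in units of $M$, one epoch is described by
\[
F_t(z)=\begin{cases}\{A_1z\},&\|Cz\|<1,\\ \{A_1z,\,A_0^tz\},&\|Cz\|=1,\\ \{A_0^tz\},&\|Cz\|>1.\end{cases}
\]
Both branches are allowed on the threshold because arbitrarily small noise can select either. The dwell time $t$ is \emph{admissible} if every sequence with $z_{j+1}\in F_t(z_j)$ tends to zero. The hypothesis of~\cite{LM1,LM2} is that
\begin{equation}\label{eq:cqlf}
A_1^\top PA_1\prec\rho P,\qquad (A_0^t)^\top PA_0^t\prec\rho P
\end{equation}
for some $P\succ0$ and $\rho\in(0,1)$. It holds for all large $t$, and it implies admissibility. The converse fails.

\begin{example}
Let $C=I$ and $\|A_1\|<1$. A trajectory cannot use $A_0^t$ forever, and after one use of $A_1$ it stays in the open unit ball and converges. So every $t$ is admissible. Now take
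$A_1=\left[\begin{smallmatrix}0&1/2\\0&0\end{smallmatrix}\right]$ and $A_0=\left[\begin{smallmatrix}0&0\\4&0\end{smallmatrix}\right]$.
The product $A_1A_0$ has eigenvalue $2$, so \eqref{eq:cqlf} fails at $t=1$.
\end{example}

\section{MAIN THEORETICAL RESULTS}\label{sec:theory}

We first express the loss through the states at which triggers occur. We then estimate those states for general noise and identify them for Gaussian noise. The counterexample comes last.

\subsection{An exact expression for the performance loss}

Asymptotic stability of difference inclusions such as $F_t$ is known to be robust~\cite{KT}. We need a version with a linear gain.

\begin{lemma}\label{lem:iss}
There are $\kappa\ge1$ and $\gamma\in(0,1)$ such that, for every admissible $t$, every solution of $z_{j+1}\in F_t(z_j)+d_j$ satisfies
\begin{equation}\label{eq:iss}
\|z_j\|\le\kappa\gamma^j\|z_0\|+\kappa\sum_{i<j}\gamma^{j-1-i}\|d_i\|.
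\end{equation}
\end{lemma}

\begin{proof}
For all but finitely many $t$, both $A_1$ and $A_0^t$ contract $\|\cdot\|_{P_1}$ by one fixed factor, which gives \eqref{eq:iss}. It therefore suffices to treat a single admissible $t$.

We claim that, for some $\ell$, no solution with $z_0\ne0$ has both $\|d_j\|<\|z_0\|/\ell$ and $\|z_{j+1}\|>\|z_0\|/2$ for all $j<\ell$. Otherwise, pick such a solution for each $\ell$. Along a diagonal subsequence, $\|z_0\|\to s\in[0,\infty]$ and $z_j/\|z_0\|\to\bar z_j$ for every $j$, with $\|\bar z_j\|\ge1/2$.
\begin{itemize}
\item If $s=0$, then $\bar z_{j+1}=A_1\bar z_j$.
\item If $0<s<\infty$, then $s\bar z_{j+1}\in F_t(s\bar z_j)$, because $F_t$ has a closed graph.
\item If $s=\infty$, then $\bar z_{j+1}\in\{A_0\bar z_j,A_0^t\bar z_j\}$, because $\|A_1z-A_0z\|\le\|G\|$ when $\|Cz\|\le1$.
\end{itemize}
In each case $\bar z_j\to0$, a contradiction.

Now take any solution and any index $j$. Let $j'>j$ be the first index with $\|z_{j'}\|\le\|z_j\|/2$ or $\|d_{j'-1}\|\ge\|z_j\|/\ell$. By the claim, $j'\le j+\ell$. Linear growth of $F_t$ gives $\|z_i\|\le c(\|z_j\|+\sum_{j\le s<i}\|d_s\|)$ for $j\le i\le j'$. Under either alternative, it follows that
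\[
\|z_{j'}\|\le\tfrac12\|z_j\|+c\sum_{j\le s<j'}\|d_s\|.
\]
Iterate over consecutive segments, and use the growth bound on the last incomplete one. This gives \eqref{eq:iss} with $\gamma=2^{-1/\ell}$.
\end{proof}

Enlarge $\kappa$ and $\gamma<1$ so that also $\|A_iz\|_{P_i}\le\gamma\|z\|_{P_i}$ for $i=0,1$, and $\|A_1^j\|\le\kappa\gamma^j$.

Take an i.i.d.\ array $(w_{j,s})_{j\in\mathbb Z,\,0\le s<t}$ of noise vectors, and let step $s$ of epoch $j$ use $w_{j,s}$. The length of an epoch is determined by earlier rows, so the closed loop has the correct law. Write $\E_j$ for expectation given the rows before $j$. Put
\[
\omega_j=w_{j,0},\qquad \tilde\omega_j=\sum_{s<t}A_0^{t-1-s}w_{j,s},\qquad W_t=\sum_{s<t}A_0^sW(A_0^s)^\top\preceq W_\infty .
\]
Let $y_j$ be the state at the start of epoch $j$, and let $f_j=\one\{\|Cy_j\|\ge M\}$. We compare $y_j$ with a stationary unswitched process that advances one step per \emph{epoch}:
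\[
y_{j+1}=(1-f_j)(A_1y_j+\omega_j)+f_j(A_0^ty_j+\tilde\omega_j),\qquad Z_j=\sum_{i\ge0}A_1^i\omega_{j-1-i}.
\]
Each $Z_j$ has the law of $Z$. For admissible $t$, Lemma~\ref{lem:iss} applied to $y_j/M$ gives
\begin{gather}
\max\{\|y_j\|,\|Z_j\|\}\le\zeta_j:=\kappa\sum_{i\ge0}\gamma^i\big(\|\omega_{j-1-i}\|+\|\tilde\omega_{j-1-i}\|\big),\label{eq:zeta}\\
\E_j\|y_{j+i}\|^2\le2\kappa^2\gamma^{2i}\|y_j\|^2+c\qquad(i\ge0).\label{eq:drift}
\end{gather}
For arbitrary $t$, the relation $A_1=A_0+GC$ gives $\|y_{j+1}\|_{P_0}\le\gamma\|y_j\|_{P_0}+c(M+\|\omega_j\|+\|\tilde\omega_j\|)$, and hence
\begin{equation}\label{eq:safe}
\|y_j\|\le c(M+\zeta_j).
\end{equation}

The dynamics are discontinuous and the noise may be discrete, so we use time averages in place of an invariant law. Call $(Y_j)$ \emph{stationary} if $Y_j$ is a fixed integrable function of the array shifted by $j$. Call $(X_j)$ \emph{dominated} if $|X_j|\le Y_j$ for a stationary $(Y_j)$. By \eqref{eq:safe}, all sequences averaged below are dominated.

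Let $\tau_T\in[T/t,T]$ be the number of epochs that begin before time $T$. For given $M$ and $t$, fix a free ultrafilter on the integers $T$ along which the upper limit in \eqref{eq:J} is attained. Taking limits along it, define
\[
\av{X_j}=\lim_T\frac{\E\sum_{j<\tau_T}X_j}{\E\tau_T}.
\]
This functional is linear and monotone. For dominated $X$ and stationary $Y$,
\begin{equation}\label{eq:rules}
\av{X_{j+1}}=\av{X_j},\qquad \av{X_j}=\av{\E_jX_j},\qquad \av{Y_j}=\E Y_0 .
\end{equation}
The first rule holds because domination implies $\E\max_{j\le T}|X_j|/T\to0$. The second holds because $\{j<\tau_T\}$ depends only on the rows before $j$. For the third, $T^{-1}\max_{i\le T}|\sum_{j<i}(Y_j-\E Y_0)|$ tends to zero almost surely by the ergodic theorem. It also does so in mean, being bounded by the uniformly integrable averages of $|Y_j-\E Y_0|$.

Define the trigger frequency $\nu=\av{f_j}$ and the triggered energy $S=\av{f_j\|y_j\|^2}$, so that $\nu\le\|C\|^2S/M^2$. Put
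\[
D=P_0-P_1,\quad \Delta=J^{K_0}-J^{K_1},\quad H_t=D-(A_0^t)^\top DA_0^t,\quad h_t=t\Delta-\tr(DW_t).
\]

\begin{lemma}\label{lem:identity}
For all $M>0$ and $t\ge1$,
\begin{equation}\label{eq:identity}
L(M,t)=\frac{\av{f_j\,y_j^\top H_ty_j}+h_t\nu}{1+(t-1)\nu}.
\end{equation}
If $K_1=K^*$, then $h_t\ge0$ and
\begin{equation}\label{eq:Hopt}
H_t=\sum_{s<t}(A_0^s)^\top H_1A_0^s,\qquad H_1=(K_0-K^*)^\top(R+B^\top P_1B)(K_0-K^*).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_j$ be the cost incurred in epoch $j$, and let $\delta_j=1+(t-1)f_j$ be its length. The first $\tau_T$ epochs overshoot time $T$ by less than one epoch, so $J^{K_1,M,t}=\av{\phi_j}/\av{\delta_j}$. If epoch $j$ uses $K_i$, then \eqref{eq:Pi} gives
$\E_j\phi_j=\delta_jJ^{K_i}+\|y_j\|_{P_i}^2-\E_j\|y_{j+1}\|_{P_i}^2$. Therefore
\[
\E_j\big[\phi_j-\delta_jJ^{K_1}+\|y_{j+1}\|_{P_1}^2-\|y_j\|_{P_1}^2\big]=f_j\,(y_j^\top H_ty_j+h_t).
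\]
Averaging with \eqref{eq:rules} proves \eqref{eq:identity}.

The sum in \eqref{eq:Hopt} telescopes, and so does $h_t=\sum_{s<t}\tr(H_1W_s)$, where $W_0=0$. By \eqref{eq:Pi}, $H_1=Q+K_0^\top RK_0+A_0^\top P_1A_0-P_1$. When $K_1=K^*$, completing the square in the Riccati equation gives the stated form of $H_1$, which is positive semidefinite.
\end{proof}

\subsection{Two-sided bound for noise with finite variance}

Let $e_j=y_j-Z_j$. Let $|\cdot|$ be a multiple of $\|\cdot\|_{P_1}$ such that $|e|\ge\max\{\|e\|,\|Ce\|\}$ for all $e$. Given $\varepsilon\in(0,1]$, set
\[
b_j=\one\{|e_j|>\varepsilon\},\qquad a_j=f_j(1-b_j).
\]
Thus $b_j$ marks the epochs at which the two processes are apart, and $a_j$ marks the \emph{fresh} triggers, which occur while they are close. The error contracts in a primary epoch, so only a fresh trigger can separate them:
\begin{equation}\label{eq:ab}
f_j\le a_j+b_j,\qquad b_{j+\ell}\le b_j+\sum_{i<\ell}a_{j+i}.
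\end{equation}

\begin{lemma}\label{lem:coupling}
For admissible $t$ and $M\ge1$, with $c$ independent of $\varepsilon$,
\begin{align}
\av{\|e_j\|^2}&\le cS,\label{eq:c1}\\
\av{b_j}&\le c\Big(\frac{\log(1/\varepsilon)}{M^2}+\frac1M\Big)S,\label{eq:c2}\\
\av{b_j\|y_j\|^2}&\le c\av{a_j\|y_j\|^2}+c\av{b_j}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
Subtracting the two recursions gives
\[
|e_{j+1}|\le\gamma|e_j|+f_j\xi_j,\qquad \xi_j=|(A_0^t-A_1)y_j+\tilde\omega_j-\omega_j|.
\]
At a trigger, $\|y_j\|\ge M/\|C\|\ge1/\|C\|$, and so $\E_j\xi_j^2\le c\|y_j\|^2$. Hence $\av{f_j\xi_j^2}\le cS$ and $\av{f_j\xi_j}\le cS/M$. Averaging the inequality $|e_{j+1}|^2\le\gamma|e_j|^2+f_j\xi_j^2/(1-\gamma)$ proves \eqref{eq:c1}.

Next let $U_j=\log(1+|e_j|/\varepsilon)$. The function $\log(1+s)$ is subadditive on $s\ge0$. Also $(1+\gamma s)/(1+s)\le(1+\gamma)/2$ for $s\ge1$, and $\log(1+\xi/\varepsilon)\le\log(1/\varepsilon)+\xi$ for $\xi\ge0$. Together these give
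\[
U_{j+1}\le U_j-b_j\log\frac{2}{1+\gamma}+f_j\big(\log(1/\varepsilon)+\xi_j\big).
\]
Averaging proves \eqref{eq:c2}.

Finally, fix $\ell$ with $2\kappa^2\gamma^{2\ell}\le1/2$. Multiply the second inequality of \eqref{eq:ab} by $\|y_{j+\ell}\|^2$, average, and use \eqref{eq:drift}:
\[
\av{b_j\|y_j\|^2}\le\av{b_j\|y_{j+\ell}\|^2}+\sum_{i=1}^{\ell}\av{a_j\|y_{j+i}\|^2}
\le\tfrac12\av{b_j\|y_j\|^2}+c\av{b_j}+c\av{a_j\|y_j\|^2}.
\]
This proves \eqref{eq:c3}.
\end{proof}

The lemma lets us bound $S$ by the energy of the fresh triggers plus a small multiple of $S$ itself. Define
\[
\TT(s)=\E\big[\|Z\|^2\one\{\|CZ\|\ge s\}\big].
\]

\begin{theorem}\label{thm:general}
There are $c,\theta,M_0>0$, depending on the noise only through $W$, such that the following holds. For every admissible $t$ and every $M\ge M_0$, with $\varepsilon=e^{-\theta M^2}$,
\begin{gather}
c^{-1}\TT(M+\varepsilon)\le S\le c\,\TT(M-\varepsilon),\label{eq:S}\\
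|L(M,t)|\le c\,(1+t/M^2)\,\TT(M-\varepsilon).\label{eq:upper}
\end{gather}
If in addition $K_1=K^*$ and $t\le M^2$, then
\begin{equation}\label{eq:lower}
L(M,t)\ge c^{-1}\lambda_{\min}(H_t)\,\TT(M+\varepsilon).
\end{equation}
In that case $\lambda_{\min}(H_t)\ge\lambda_{\min}(H_n)>0$ whenever $(A_0,K_0-K^*)$ is observable and $t\ge n$.
\end{theorem}

\begin{proof}
\emph{a) Bounding $S$ from above.} By \eqref{eq:ab}, \eqref{eq:c3} and \eqref{eq:c2},
\[
S\le\av{a_j\|y_j\|^2}+\av{b_j\|y_j\|^2}\le c\av{a_j\|y_j\|^2}+c(\theta+1/M)S,
\]
where $c$ does not depend on $\theta$. Choose $\theta$ and $M_0\ge2$ so that $c(\theta+1/M_0)\le1/2$. Since $S$ is finite, we obtain $S\le c\av{a_j\|y_j\|^2}$. When $a_j=1$, we have $\|CZ_j\|\ge M-\varepsilon\ge1$, and so $\|y_j\|\le\|Z_j\|+1\le c\|Z_j\|$. The last rule in \eqref{eq:rules} now gives $S\le c\,\TT(M-\varepsilon)$.

\emph{b) Bounding $S$ from below.} If $\|CZ_j\|\ge M+\varepsilon$, then $a_j+b_j=1$. By Lemma~\ref{lem:coupling},
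\[
\TT(M+\varepsilon)\le\av{(a_j+b_j)\|Z_j\|^2}\le2\av{(a_j+b_j)\|y_j\|^2}+2\av{\|e_j\|^2}\le cS .
\]

\emph{c) Bounding the loss.} We have $\|H_t\|\le c$, $|h_t|\le ct$ and $\nu\le cS/M^2$, so \eqref{eq:identity} gives \eqref{eq:upper}. If $K_1=K^*$, the numerator of \eqref{eq:identity} is at least $\lambda_{\min}(H_t)S$. If $t\le M^2$, the denominator is at most $1+cS\le1+c\tr\Sigma$. This proves \eqref{eq:lower}. The last assertion follows from \eqref{eq:Hopt}.
\end{proof}

\begin{corollary}\label{cor:moments}
If $\E\|w_0\|^q<\infty$ for some $q\ge2$, then $L(M,t)=o\big((M^2+t)M^{-q}\big)$, uniformly over admissible $t$. For fixed $t$, the power $M^{2-q}$ cannot be lowered under this hypothesis.
\end{corollary}

\begin{proof}
Minkowski's inequality gives $\E\|Z\|^q<\infty$. Hence
\[
\TT(M-1)\le O(M^{2-q})\,\E\big[\|Z\|^q\one\{\|CZ\|\ge M-1\}\big]=o(M^{2-q}),
\]
and \eqref{eq:upper} applies. For sharpness, take $K_1=K^*$ with $H_t\succ0$, and noise with $q$ moments such that $\PP(\|Cw_0\|\ge s)\ge s^{-q}\log^{-2}s$ for large $s$. Since $Z_1=A_1Z_0+\omega_0$ is a sum of independent terms, $\PP(\|CZ\|\ge M+1)\ge\frac12\PP(\|Cw_0\|\ge2M)$ for large $M$. By \eqref{eq:lower}, the loss is at least of order $M^{2-q}\log^{-2}M$.
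\end{proof}

For $q=4$, this bound is of smaller order than the square of the bound $t^{1/4}/M$ of~\cite[Corollary~11]{LM2}, throughout the regime $t^{1/4}/M\to0$ considered there. For $q=2$, it shows that finite variance already makes the loss vanish when $t=O(M^2)$.

\subsection{Exact asymptotics for Gaussian noise}

Now let $w_k\sim N(0,W)$, so that $Z\sim N(0,\Sigma)$ with $\Sigma=A_1\Sigma A_1^\top+W$. Let $\lambda_i$ be the eigenvalues of $C\Sigma C^\top$, counted with multiplicity. Let $\lambda$ be the largest, $r$ its multiplicity, and $\Pi$ the orthogonal projector onto its eigenspace. Zolotarev's formula~\cite{Zol} states that
\begin{equation}\label{eq:zol}
p(M):=\PP(\|CZ\|\ge M)\sim\frac{\Lambda}{\Gamma(r/2)}\Big(\frac{M^2}{2\lambda}\Big)^{r/2-1}e^{-M^2/(2\lambda)},\qquad \Lambda=\prod_{\lambda_i<\lambda}\Big(1-\frac{\lambda_i}{\lambda}\Big)^{-1/2}.
\end{equation}

Write $\Pi CZ=\eta\sigma$, where $\eta\ge0$, $\eta^2/\lambda$ is chi-squared with $r$ degrees of freedom, and $\sigma$ is uniform on the unit sphere of the range of $\Pi$. Set
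\[
v=\Sigma C^\top\sigma/\lambda,\qquad g=Z-\eta v=Z-\Sigma C^\top\Pi CZ/\lambda .
\]
The Gaussian vector $g$ is uncorrelated with $\Pi CZ$, so $\eta,v,g$ are independent. Moreover $Cv=\sigma$ and $Cg=(I-\Pi)CZ$. Thus $\|CZ\|^2=\eta^2+\|Cg\|^2$ and $\E e^{\|Cg\|^2/(2\lambda)}=\Lambda$.

Let $v_0$ and $g_0$ be independent of each other and of the noise array. Here $v_0$ has the law of $v$, and the law of $g_0$ has density $\Lambda^{-1}e^{\|Cg\|^2/(2\lambda)}$ with respect to the law of $g$.

\begin{lemma}\label{lem:gauss}
Let $\chi_j=\one\{\|CZ_j\|\ge M-M^{-2}\}$, and decompose $Z=Z_0$ as above. Conditionally on $\chi_0=1$, the vector $v$ keeps its law, and for each value of $v$ the vector $Z_0-Mv$ converges in law to $g_0$. Moreover, $\E\chi_0\chi_i=o(p(M))$ for each fixed $i\ge1$.
\end{lemma}

\begin{proof}
The conditioning involves only $(\eta,g)$. Put $M'=M-M^{-2}$. Applying \eqref{eq:zol} to both $CZ$ and $\Pi CZ$ gives, for each real $s$,
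\[
\PP(\eta^2\ge M'^2+s)/p(M')\to\Lambda^{-1}e^{-s/(2\lambda)}.
\]
Taking $s=-\|Cg\|^2$ and using Scheff\'e's lemma, the conditional law of $g$ converges to that of $g_0$. The same limit shows that $\eta^2-M'^2$ is conditionally tight from above. It is tight from below because it is at least $-\|Cg\|^2$. Hence $\eta-M\to0$ in conditional probability, and $Z_0-Mv=(\eta-M)v+g$ has the stated limit.

It follows that $Z_i/M-A_1^iv\to0$ in conditional probability. Now $\|C\Sigma^{1/2}\|=\lambda^{1/2}$, $\|\Sigma^{-1/2}v\|=\lambda^{-1/2}$ and $A_1\Sigma A_1^\top\prec\Sigma$. Therefore
\[
\|CA_1^iv\|\le\|\Sigma^{-1/2}A_1\Sigma^{1/2}\|^i<1,
\]
and $\PP(\chi_i=1\mid\chi_0=1)\to0$. Finally, $\E\chi_0=p(M')\sim p(M)$ by \eqref{eq:zol}.
\end{proof}

Exceedances of the unswitched process are thus isolated. The fallback transient, however, can cause further triggers. We describe these by a recursion started from $(v_0,g_0)$ with $\hat f_0=1$:
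\[
(v_{i+1},g_{i+1})=\begin{cases}(A_0^tv_i,\;A_0^tg_i+\tilde\omega_i),&\hat f_i=1,\\ (A_1v_i,\;A_1g_i+\omega_i),&\hat f_i=0.\end{cases}
\]
For $i\ge1$, set $\hat f_i=1$ if $\|Cv_i\|>1$, or if $\|Cv_i\|=1$ and $(Cv_i)^\top Cg_i>0$. Otherwise set $\hat f_i=0$. So $(v_i)$ is a trajectory of $F_t$, and $g_i$ only breaks ties. Define
\begin{equation}\label{eq:alpha}
\alpha_t=\E\sum_{i\ge0}\hat f_i\,v_i^\top H_tv_i .
\end{equation}
Since $v_0$ is bounded, Lemma~\ref{lem:iss} gives an $\ell_0$ such that $\hat f_i=0$ for all $i>\ell_0$ and all admissible $t$. It also gives $\|v_i\|\le\kappa\|A_0^tv_0\|$ for $i\ge1$. Hence for all large $t$ only the first term survives, and
\[
\alpha_t=\E\,v_0^\top H_tv_0=\frac{\tr(\Pi C\Sigma H_t\Sigma C^\top)}{r\lambda^2}.
\]

\begin{theorem}\label{thm:gauss}
For Gaussian noise, as $M\to\infty$ and uniformly over all admissible $t$,
\begin{equation}\label{eq:exact}
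L(M,t)=\frac{p(M)}{1+t\,p(M)}\big(\alpha_tM^2+t\Delta+o(M^2+t)\big).
\end{equation}
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to treat sequences $M\to\infty$ along which $t$ is constant or $t\to\infty$. Write $p=p(M)$, and define $a_j,b_j$ with $\varepsilon=M^{-2}$. By \eqref{eq:zol}, $p(M\pm\varepsilon)\sim p$.

\emph{a) Preliminary bounds.} Since $W_t\preceq W_\infty$, the sub-Gaussian norm of $\zeta_0$ is bounded uniformly in $t$. So there is a constant $N\ge\kappa\sup\|v_0\|$ with
\begin{equation}\label{eq:trunc}
\E\big[\zeta_0^2\one\{\zeta_0>NM\}\big]=o(p).
\end{equation}
By \eqref{eq:zeta}, this gives $\TT(M-\varepsilon)\le cM^2p$ for large $M$. Eventually $e^{-\theta M^2}\le\varepsilon$, so \eqref{eq:S} and Lemma~\ref{lem:coupling} yield
\begin{equation}\label{eq:apriori}
S\le cM^2p,\qquad \av{b_j}\le cMp,\qquad \av{b_j\|y_j\|^2}\le cM^2p .
\end{equation}

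\emph{b) Almost every exceedance of $Z_j$ is a fresh trigger.} We have
\[
0\le\chi_j-a_j\le\chi_jb_j+\one\{M-\varepsilon\le\|CZ_j\|<M+\varepsilon\},
\]
and the last term has average $o(p)$. Fix $m$ with $\|CA_1^m\Sigma^{1/2}\|^2<\lambda/5$, so that $\PP(\|CA_1^mZ\|\ge M/2)=o(p)$. By \eqref{eq:ab}, for large $M$,
\[
\chi_{j+m}b_{j+m}\le\sum_{i<m}\chi_{j+i}\chi_{j+m}+\one\{\|CA_1^mZ_j\|\ge M/2\}+b_j\one\{\|C(Z_{j+m}-A_1^mZ_j)\|\ge M/3\}.
\]
The sum has average $o(p)$ by Lemma~\ref{lem:gauss}. The vector $Z_{j+m}-A_1^mZ_j$ is independent of the rows before $j$. By Chebyshev's inequality, the last term therefore has average at most $c\av{b_j}/M^2=o(p)$. Hence
\begin{equation}\label{eq:fresh}
\av{\chi_j-a_j}=o(p).
\end{equation}

\emph{c) Assigning triggers to fresh triggers.} Let $\psi(z)$ be either the constant $1$, or $z^\top H_tz$ clipped at $\pm N^2\sup_t\|H_t\|$. Put $\psi_j=f_j\psi(y_j/M)$. By \eqref{eq:zeta} and \eqref{eq:trunc}, clipping changes $\av{\psi_j}$ by $o(p)$. It does not affect $\psi(v_i)$, because $\|v_i\|\le N$.

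Fix $\ell\ge\ell_0$. If $f_{j+\ell}=1$ and $a_j=\dots=a_{j+\ell}=0$, then $b_j=1$ by \eqref{eq:ab}. Consequently,
\[
\Big|\psi_{j+\ell}-\psi_{j+\ell}\sum_{i=0}^{\ell}a_{j+i}\Big|\le c\,b_jf_{j+\ell}+c\sum_{0\le i<i'\le\ell}\chi_{j+i}\chi_{j+i'} .
\]
By \eqref{eq:drift} and \eqref{eq:apriori},
\[
\av{b_jf_{j+\ell}}\le cM^{-2}\av{b_j\|y_{j+\ell}\|^2}\le c(\gamma^{2\ell}+1/M)p,
\]
with $c$ independent of $\ell$. Let $\Phi_M(y)$ be the expectation of $\sum_{i=0}^{\ell}\psi_i$ for the epoch chain started at $y$, with a trigger forced at epoch $0$. Then \eqref{eq:rules} and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:assign}
\big|\av{\psi_j}-\av{a_j\Phi_M(y_j)}\big|\le c\gamma^{2\ell}p+o(p).
\end{equation}

\emph{d) The limit after a fresh trigger.} Fix values of $v_0,g_0$, and start the chain at points $y^M$ with $y^M-Mv_0\to g_0$.

Suppose first that $t$ is constant. We claim that almost surely, for each $i$, $y_i-Mv_i\to g_i$ and $f_i=\hat f_i$ for large $M$. This holds at $i=0$. If it holds at $i-1$, the recursions give $y_i-Mv_i\to g_i$, and thus
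\[
\|Cy_i\|^2-M^2=M^2(\|Cv_i\|^2-1)+2M\big((Cv_i)^\top Cg_i+o(1)\big).
\]
Given the rows before $i-1$, the vector $v_i$ is determined and $g_i$ is a nondegenerate Gaussian. So $(Cv_i)^\top Cg_i\ne0$ almost surely on $\{\|Cv_i\|=1\}$, and the claim holds at $i$. By bounded convergence,
\[
\Phi_M(y^M)\to\Phi(v_0,g_0):=\E\Big[\sum_i\hat f_i\psi(v_i)\Bigm|v_0,g_0\Big].
\]
If instead $t\to\infty$, then $y_1/M\to0$ in probability. By Lemma~\ref{lem:iss}, the same holds for $y_i/M$ with $1\le i\le\ell$. Then $\Phi_M(y^M)\to\Phi(v_0,g_0)$, where now $\Phi=1$ or $\Phi=v_0^\top Dv_0$ according to the choice of $\psi$.

The functions $\Phi_M$ are uniformly bounded, and they are continuous because $\tilde\omega_0$ has a Gaussian density. Let $\Phi_M^+(z)$ and $\Phi_M^-(z)$ be the maximum and minimum of $\Phi_M(z+e)$ over $|e|\le\varepsilon$. Since $\varepsilon\to0$, they have the same convergence property as $\Phi_M$. When $a_j=1$, the value $\Phi_M(y_j)$ lies between $\Phi_M^-(Z_j)$ and $\Phi_M^+(Z_j)$. By \eqref{eq:fresh},
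\[
\av{a_j\Phi_M^\pm(Z_j)}=\E[\chi_0\Phi_M^\pm(Z_0)]+o(p)=p\,\E\Phi(v_0,g_0)+o(p).
\]
The last step uses Lemma~\ref{lem:gauss} and the extended continuous mapping theorem for each fixed $v$, followed by bounded convergence in $v$. Substitute this in \eqref{eq:assign}, let $M\to\infty$, and then let $\ell\to\infty$. We obtain $\av{\psi_j}/p\to\E\Phi(v_0,g_0)$.

\emph{e) Conclusion.} As $t\to\infty$, $\alpha_t\to\E\,v_0^\top Dv_0$. So in both cases
\[
\av{f_j\,y_j^\top H_ty_j}=(\alpha_t+o(1))M^2p .
\]
If $t$ is constant, then $\nu=O(p)$, and \eqref{eq:identity} gives \eqref{eq:exact}. If $t\to\infty$, then the choice $\psi=1$ gives $\nu\sim p$. Hence $1+(t-1)\nu\sim1+tp$. Since $h_t=t\Delta+O(1)$, \eqref{eq:identity} again gives \eqref{eq:exact}.
\end{proof}

\begin{corollary}\label{cor:gauss}
For Gaussian noise and a fixed admissible $t$,
\[
L(M,t)=\Big(\frac{2\lambda\Lambda\,\alpha_t}{\Gamma(r/2)}+o(1)\Big)\Big(\frac{M^2}{2\lambda}\Big)^{r/2}e^{-M^2/(2\lambda)}.
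\]
If $K_1=K^*$, then $\alpha_t>0$ for the trigger $C=K_1-K_0$. The same is true for $C=I$, provided $(K_0-K^*)\Pi\ne0$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:zol} and \eqref{eq:exact}. For $K_1=K^*$, \eqref{eq:Hopt} gives $\alpha_t\ge\lambda_{\min}(R)\,\E\|(K_0-K^*)v_0\|^2$. If $C=K_1-K_0$, the expectation equals $1$. If $C=I$, then $v_0$ is uniform on the unit sphere of the range of $\Pi$.
\end{proof}

Under \eqref{eq:cqlf}, the exponent stated in~\cite[Corollary~6]{LM1} and~\cite[Corollary~7]{LM2} is
\[
c_{\rm LM}=\frac{(1-\rho^{1/4})^2}{16\|W_\infty\|\|P\|\|P^{-1}\|\|C\|^2}.
\]
Summing the series for $\Sigma$ gives $\lambda\le\|C\|^2\|W\|\|P\|\|P^{-1}\|/(1-\rho)$. Since $W\preceq W_\infty$ and $1-\rho^{1/4}\le1-\rho$, we get
\[
\frac1{2\lambda}\ge\frac{8\,c_{\rm LM}}{1-\rho}.
\]
By Corollary~\ref{cor:gauss}, the exponent $1/(2\lambda)$ cannot be increased when $\alpha_t\neq0$.

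\subsection{Quadratic growth of the loss without admissibility}

The source~\cite{LM1} observed oscillation at $t=1$ in a simulation with a learned gain. We show that any fixed dwell time can sustain an oscillation, even when the primary gain is optimal.

\begin{theorem}\label{thm:counter}
For every $t\ge1$, there are $A\in\mathbb R^{2\times2}$ and a stabilizing $K_0$ such that, with $B=C=Q=R=W=I$, Gaussian noise and $K_1=K^*$, we have $L(M,t)=\Theta(M^2)$.
\end{theorem}

\begin{proof}
Set
\[
A_0=2^{-1/t}\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad A=\begin{bmatrix}0&2\mu\\0&0\end{bmatrix},\qquad K_0=A_0-A .
\]
The matrix $W_t\succeq I$ does not depend on $\mu$, and we choose $\mu>16\|W_t\|^{1/2}$. The Riccati solution is $\operatorname{diag}(1,1+2\mu^2)$, and $K^*=-A/2$. In coordinates,
\[
A_1y=(\mu y^{(2)},\,0),\qquad A_0^ty=\big(0,\,\tfrac12(y^{(1)}+y^{(2)})\big).
\]
Consider the disjoint sets
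\begin{align*}
\mathcal B&=\{y:\ \min(y^{(1)},y^{(2)})\ge-M/8\}\cap\{y:\ \|y\|\ge M\text{ or }y^{(2)}\ge M/4\},\\
\mathcal E&=\{y:\ \|y\|<M,\ \mu|y^{(2)}|\le M/2\}.
\end{align*}

\emph{a) Leaving $\mathcal B$.} Suppose $y_j\in\mathcal B$ and $\|\omega_j\|,\|\tilde\omega_j\|\le M/8$. If $f_j=1$, then $y_j^{(1)}+y_j^{(2)}\ge3M/4$, so $y_{j+1}^{(2)}\ge M/4$ and $y_{j+1}^{(1)}\ge-M/8$. If $f_j=0$, then $y_j^{(2)}\ge M/4$, so $y_{j+1}^{(1)}\ge M$ and $y_{j+1}^{(2)}\ge-M/8$. In both cases $y_{j+1}\in\mathcal B$. By the chi-squared tail with two degrees of freedom, from any $y_j\in\mathcal B$ the probability that $y_{j+2}\notin\mathcal B$ is at most
\[
p_{\rm out}=4\exp\big(-M^2/(128\|W_t\|)\big).
\]

\emph{b) Entering $\mathcal B$.} Suppose $y_j\in\mathcal E$, and consider the event
\[
|\omega_j^{(1)}|\le M/8,\qquad 2M/\mu\le\omega_j^{(2)}\le3M/\mu,\qquad\|\omega_{j+1}\|\le M/8 .
\]
On this event $\|y_{j+1}\|\le5M/8+3M/16<M$. Hence $y_{j+2}^{(1)}\ge2M-M/8$ and $y_{j+2}^{(2)}\ge-M/8$, so $y_{j+2}\in\mathcal B$. The event has probability $p_{\rm in}=\exp(-(2+o(1))M^2/\mu^2)$. By the choice of $\mu$, $p_{\rm out}/p_{\rm in}\to0$.

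\emph{c) Balancing the flows.} By \eqref{eq:rules}, two-epoch entries into $\mathcal B$ and two-epoch exits from it have the same average frequency. Thus $p_{\rm in}\av{\one\{y_j\in\mathcal E\}}\le p_{\rm out}$, and $\av{\one\{y_j\in\mathcal E\}}\to0$. Since $y_{j+1}^{(2)}=\omega_j^{(2)}$ when $f_j=0$,
\[
1\le\one\{y_{j+1}\in\mathcal E\}+f_j+f_{j+1}+\one\{\mu|\omega_j^{(2)}|>M/2\}.
\]
Averaging gives $\nu\ge1/2-o(1)$. The matrix $K_0-K^*=A_0-A_1$ is invertible, so $H_t\succeq H_1\succ0$. By Lemma~\ref{lem:identity}, $L(M,t)\ge\lambda_{\min}(H_1)M^2\nu/t$. The bound $L(M,t)=O(M^2)$ follows from \eqref{eq:safe} and \eqref{eq:identity}.
\end{proof}

The order $M^2$ is that of the safety bound in~\cite[Theorem~3]{LM1}, which also covers destabilizing gains.

\section{NUMERICAL EXAMPLE}\label{sec:example}

The following values are computed from the formulas above, without simulation.

\begin{example}
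Take $A=B=C=Q=W=1$ and $R=2$, with $K_1=K^*=-1/2$ and $K_0=-1$. Then $A_1=1/2$ and $A_0=0$, so every $t$ is admissible. We find $P_1=2$, $P_0=3$, $\lambda=4/3$ and $\alpha_t=\Delta=1$. For Gaussian noise and fixed $t$,
\[
L(M,t)\sim\sqrt{8/(3\pi)}\;M\,e^{-3M^2/8}.
\]
Condition \eqref{eq:cqlf} requires $\rho>1/4$, so $c_{\rm LM}<(1-2^{-1/2})^2/16<0.0054$. The true exponent $0.375$ is about seventy times this bound.

Suppose instead that $\PP(|w_0|\ge s)=\Theta(s^{-5})$ as $s\to\infty$. Then $Z$ has a tail of the same order. The lower bound follows as in Corollary~\ref{cor:moments}. For the upper bound, $|Z_0|>s$ forces $|\omega_{-1-i}|>(3/2)^is/4$ for some $i\ge0$. Theorem~\ref{thm:general} gives $L(M,t)=\Theta(M^{-3})$ for fixed $t$, where~\cite{LM2} gives $O(M^{-1})$.
\end{example}

\section{CONCLUSION}\label{sec:conclusion}

For admissible dwell times and large thresholds, the loss caused by the safeguard is controlled by the tail of the unswitched stationary state. This holds for any zero-mean i.i.d.\ noise with finite variance, and for Gaussian noise it sharpens to an asymptotic formula. Without admissibility the loss can grow quadratically in the threshold. We have not shown that every inadmissible dwell time produces a large loss. Determining the rate in that case, and extending the formula to the dynamic controllers of~\cite{LM3}, are natural next questions.

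\end{document}
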